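# POLYMATROIDS THAT LINEAR NETWORKS CANNOT APPROXIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The capacities of a polymatroidal network may be arbitrary polymatroids, but the familiar ones are *linear*: they are rank functions of families of subspaces. It is shown that the difference between the two is polynomially large. There is a matroid on $n$ elements whose rank function differs by a factor $\Omega(n^{1/15}/\log n)$ from every nonnegative combination of linear rank functions, whatever the fields and dimensions. In characteristic zero the factor is $\Omega(n^{1/3}/\log n)$. With the loss of one more logarithm, the first bound extends to source-sink networks of any size whose nodes are linear over possibly different fields. For networks in a single characteristic, the bounds also allow lower bounds on flow, net flow constraints, and the truncation used to eliminate intersecting families.

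## 1. INTRODUCTION

The polymatroidal flow model of LAWLER & MARTEL [15] puts a polymatroid on the arcs entering each node and another on the arcs leaving it. LAWLER [14] added intersecting and crossing families, lower bounds and net flow constraints, with the aim of bringing more of polyhedral combinatorics within flow theory.

The model is stated abstractly, but its standard ingredients are concrete. Arc capacities, partition constraints and graphic matroids are all described by subspaces of a vector space. As we shall see, so are the polymatroids obtained from them by forming networks and truncating. One may therefore ask how much the abstraction adds. Can every polymatroid be imitated, perhaps within a constant factor, by a sufficiently large network of linear parts?

Exact imitation is impossible. The inequality of INGLETON [12] holds for all families of subspaces and fails for the Vámos matroid, although its two sides there are only 15 and 16. ŽIVNÝ, COHEN & JEAVONS [17] showed that ordinary networks do not express all submodular functions.

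As for approximation, coverage functions are linear and approximate every polymatroid within $O(\sqrt n\log n)$ [5,10]. DEVANUR et al. [5] deduced from the matroids of BALCAN & HARVEY [2] that coverage functions may need a factor $\Omega(n^{1/3}/\log^2 n)$. That argument counts short descriptions, so it does not apply to subspaces of unbounded dimension. Large dimension is known to defeat counting bounds in secret sharing [1]. The polynomial separations for linear codes in [4] impose exact equations between ranks, which a multiplicative error destroys.

We construct one matroid and prove the following lower bounds on the factor within which it can be approximated.

- For nonnegative combinations of linear rank functions over arbitrary fields, the factor is $\Omega(n^{1/15}/\log n)$ (Section 5). This is the main result. It comes from a rank inequality, valid over every field and with nonnegative coefficients on both sides, which the matroid violates by a polynomial factor. We know of no earlier unbounded factor for this class.
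- In characteristic zero the factor is $\Omega(n^{1/3}/\log n)$ (Section 4).
- For source-sink networks with a separate field at each node, the factor is $\Omega(n^{1/15}/\log^2 n)$ (Section 6).
- The first two bounds also apply to the constructions of [14], starting from linear nodes of one characteristic (Section 7).

Several ideas are borrowed. The matroid is of Balcan-Harvey type, with its sets of low rank chosen in correlated pairs. Section 4 uses scaling followed by a second moment estimate, as do FORSTER [8] and DVIR et al. [7]. Tensoring two representations to bound their dimension is familiar from the bound of HAEMERS [11], and tensor products are used to derive rank inequalities in [3]. Lemma 5.1 resembles the sampling argument of KATZ & TREVISAN [13].

We do not claim that the exponent $1/15$ is best possible, and we prove nothing about general entropy functions.

## 2. SOME PRELIMINARIES

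A *polymatroid function* on $E$ is a monotone submodular function $g$ with $g(\emptyset)=0$. We write $g(S\mid T)=g(S\cup T)-g(T)$. We say that $g$ *approximates $f$ within $\alpha$* if

$$f(S)/\alpha\le g(S)\le f(S)\qquad\text{for all } S\subseteq E.$$

Given subspaces $W_e$ $(e\in E)$ of a finite-dimensional space, put $W(S)=\sum_{e\in S}W_e$. Their *rank function* is $\mathrm{rk}(S)=\dim W(S)$. We use three classes of functions.

- $\mathcal L_\chi$ is the closed convex cone generated by rank functions over fields of characteristic $\chi$.
- $\mathcal L$ is the closed convex cone generated by all the $\mathcal L_\chi$.
- $\mathcal S_\chi$ is the closure of the set of functions $g+m$, with $g\in\mathcal L_\chi$ and $m(S)=m_0+\sum_{e\in S}m_e$ an arbitrary affine function.

The class $\mathcal S_\chi$ is plainly closed under sums, restriction and the addition of dummy elements.

**LEMMA 2.1** *The class $\mathcal S_\chi$ is closed under*

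(i) *elimination of an element $z$, which gives $S\mapsto\min\{g(S),g(S+z)\}$;*

(ii) *complementation, which gives $S\mapsto g(E-S)$;*

(iii) *truncation, which gives $S\mapsto\min\sum_i g(S_i)$, the minimum being over partitions of $S$ into nonempty sets.*

*Moreover, every polymatroid function in $\mathcal S_\chi$ belongs to $\mathcal L_\chi$.*

PROOF. The operations are continuous and positively homogeneous. By taking direct sums and extending the field, we may assume that $g=\mathrm{rk}+m$, with $m$ integral and the field infinite.

(i) Put $k=-m_z$. We must consider $\min\{\mathrm{rk}(S),\mathrm{rk}(S+z)-k\}$. For $k\le0$ this is $\mathrm{rk}(S)$. For $0<k<\dim W_z$ it is the rank modulo a generic $k$-dimensional subspace of $W_z$. For larger $k$ it is the rank modulo $W_z$, plus a constant.

(ii) Choose a basis of each $W_e$ and represent the dual of the matroid of all these vectors. The vectors belonging to $S$ then have rank $\sum_{e\in S}\dim W_e+\mathrm{rk}(E-S)-\mathrm{rk}(E)$.

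(iii) Truncation commutes with adding $\sum_{e\in S}m_e$. So we may assume that $g=\mathrm{rk}-k$ and that every $\dim W_e>k$. If $k\le0$, the truncation is represented by adding one new $|k|$-dimensional space to all the $W_e$.

For $k>0$ we use a theorem of LOVÁSZ [16]: if the $W_e$ are nonzero, their intersections with a generic hyperplane have as rank function the truncation of $\mathrm{rk}-1$. Apply this $k$ times. The result is a minimum over $k$ nested partitions. It is best to make them all equal to the finest, so the result is the truncation of $\mathrm{rk}-k$.

For the last assertion, put
$$g^\circ(S)=g(S)-g(\emptyset)-\sum_{e\in S}g(e\mid E-e).$$
The linear map $g\mapsto g^\circ$ annihilates affine functions. It takes $\mathrm{rk}$ to the rank function of the spaces $W'_e=W_e\cap W(E-e)$, because complements of the $W_e'$ in the $W_e$ are independent modulo $\sum W'_e$. Hence $g^\circ\in\mathcal L_\chi$ for every $g\in\mathcal S_\chi$. A polymatroid function $g$ is the sum of $g^\circ$ and a nonnegative modular function. $\square$

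The indicator of "$u\in S$ and $v\notin S$" belongs to every $\mathcal S_\chi$. Indeed, it is the indicator of "$u\in S$ or $v\in S$" minus that of "$v\in S$".

## 3. A RANDOM MATROID

Let $r$ be a sufficiently large power of 2, and put
$$E=GF(r)^3,\qquad n=r^3,\qquad p=r^{-2},\qquad K=\lceil3\log_2n\rceil,\qquad \kappa=2\lceil24\log_2n\rceil .$$
Other values of $n$ are obtained by adding loops.

The $r^2$ lines parallel to a fixed axis will be called *columns*. Let $\Gamma$ be the group of affine bijections of $E$ which permute the columns. It has at most $n^4$ elements. It is transitive on points, and on ordered pairs of points in different columns.

A random set $L\subseteq E$ is a *design* if

(3.1) $\quad|\Pr[e\in L]-p|\le p/r$ for all $e$;

(3.2) $\quad\Pr[e,e'\in L]\le(1+1/r)p^2$ for $e\ne e'$;

(3.3) $\quad\Pr[\,|L\cap S|>K\,]\le2n^{-3}$ whenever $|S|\le8r^2$.

Until Section 6 we need only the consequence

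(3.4) $\quad p/2\le\Pr[e\in L]\le2p,\qquad\Pr[e,e'\in L]\le2p^2\quad(e\neq e')$.

Let $M=n^8$, and choose independent uniform permutations $\varphi_1,\dots,\varphi_M$ of $E$. The preimages of the columns under $\varphi_i$ are the *$i$-blocks*. For each $i$ and each $\gamma\in\Gamma$, independently choose a list $\mathcal D_{i,\gamma}$ of $M$ sets, each formed by drawing $r$ independent uniform points.

The *low sets* are all the blocks, together with the pairs
$$L,\ \ \pi L\qquad(L\in\mathcal D_{i,\gamma},\ \ \pi=\gamma\varphi_i).$$
They form an indexed family with at most $n^{21}$ members.

Once these choices are fixed, define a random low set $X$ as follows. Choose $i$, $\gamma$, an $i$-block and $L\in\mathcal D_{i,\gamma}$ uniformly. Let $X$ be the block, $L$ or $\pi L$, each with probability $1/3$.

The *overlap* of a family $J$ is $\mathrm{ov}(J)=\sum_{Z\in J}|Z|-|\bigcup J|$. It does not decrease when sets are added.

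**LEMMA 3.1** *The choices can be made so that*

(i) *$X$ is a design, and so is a uniform member of each list $\mathcal D_{i,\gamma}$;*

(ii) *$\mathrm{ov}(J+Y)\le\kappa|J|$ for every column $Y$ and every family $J$ of at most $r$ low sets.*

PROOF. (i) Consider either a uniform $r$-subset or a set of $r$ independent uniform points. It contains a given point with probability between $p-p^2/2$ and $p$, and a given pair with probability at most $p^2$. The event in (3.3) has probability at most $\binom rK(8/r)^K\le n^{-3}$.

By Hoeffding's inequality, an average of $M$ independent variables in $[0,1]$ differs from its mean by more than $n^{-3}$ with probability at most $2\exp(-2n^2)$. Apply this to each list, and to the blocks averaged over $i$. There are at most $n^2+2^n$ events for each, so with probability $1-o(1)$ all of them give designs. Bijective images and mixtures of designs are designs.

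(ii) The probability that some $\gamma\varphi_i$ has more than $r^2$ fixed points is at most $Mn^4/(r^2)!=o(1)$. We set this event aside.

Fix $Y$ and $J$, with $|J|=k\ge1$. Place the points of $Y$, and reveal the points of the blocks in $J$ one at a time. Next reveal the permutations completely, stopping if the event just set aside has occurred. Finally, for each pair $L,\pi L$ having a member in $J$, reveal the draws $z$ of $L$ one at a time, placing both $z$ and $\pi z$.

A step is a *clash* if it places a point already placed, or if $z=\pi z$. There are at most $kr$ steps and at most $3r^2$ points. So each step is a clash with conditional probability at most $7/r$. The overlap is at most twice the number of clashes. The probability of $s=\kappa k/2$ or more clashes is at most
$$\binom{kr}{s}(7/r)^s\le(20k/s)^s\le n^{-24k}.$$
There are at most $n^{21k+1}$ choices of $J$ and $Y$, so the total probability of failure is $o(1)$. $\square$

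Fix such choices for the rest of the paper. The next argument is a form of the construction in [2].

**THEOREM 3.2** *There is a matroid on $E$ whose rank function $f$ equals $r$ on every column and is at most $2\kappa$ on every low set.*

PROOF. For a family $J$ of low sets, put
$$\Phi(S,J)=2\kappa|J|-\mathrm{ov}(J)+\Big|S-\bigcup J\Big|=\sum_{Z\in J}(2\kappa-|Z|)+\Big|S\cup\bigcup J\Big|.$$
The second expression shows that $\Phi$ is submodular in $(S,J)$. Define
$$f(S)=\min\Big\{r,\ \min_{|J|\le r/2}\Phi(S,J)\Big\}.$$
For $|J|\le r$ we have $\Phi(S,J)\ge\kappa|J|$. Hence $f(\emptyset)=0$, and $f(S)\le\Phi(S,J)$ holds for all $|J|\le r$. Clearly $f$ is integral and monotone, with increments at most 1.

If $f(S)=r$ or $f(T)=r$, submodularity on $S,T$ follows from monotonicity. Otherwise, for minimizing families $J$ and $J'$,
$$f(S)+f(T)\ge\Phi(S\cup T,J\cup J')+\Phi(S\cap T,J\cap J')\ge f(S\cup T)+f(S\cap T).$$
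A low set $Z$ has $\Phi(Z,\{Z\})=2\kappa$. A column $Y$ has $\Phi(Y,J)=r+2\kappa|J|-\mathrm{ov}(J+Y)\ge r$. $\square$

From now on $f$ denotes this function. Let $\mathrm{col}(g)$ be the average of $g$ over the columns, and let $\mathrm{low}(g)=\mathbb E\,g(X)$. Theorem 3.2 has the following consequence.

(3.5) *If $g$ approximates $f$ within $\alpha$, and $\mathrm{col}(g)\le\rho\cdot\mathrm{low}(g)$, then $\alpha\ge r/(2\kappa\rho)$.*

Our task is to prove such inequalities with $\rho$ much smaller than $r$.

## 4. AN INEQUALITY IN CHARACTERISTIC ZERO

In the next theorem, the ground set and the number $p>0$ are arbitrary.

**THEOREM 4.1** *Let $L$ and $Y$ be random sets such that $L$ satisfies (3.4) and $\Pr[e\in Y]\le p$ for all $e$. Then $\mathbb E\,g(Y)\le16\,\mathbb E\,g(L)$ for every $g\in\mathcal L_0$.*

PROOF. A finitely generated field of characteristic zero embeds in $\mathbb C$. So we may assume that $g$ is the rank function of subspaces $W_e\subseteq\mathbb C^N$. Let $P_e$ be the orthogonal projection onto $W_e$.

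For $\varepsilon>0$ and positive definite $Q$, put $N_e=Q^{1/2}P_eQ^{1/2}$ and
$$\psi_\varepsilon(Q)=-\ln\det Q+\varepsilon\,\mathrm{tr}\,Q+p\sum_e\ln\det(I+N_e).$$
This tends to infinity when an eigenvalue of $Q$ tends to $0$ or $\infty$, so it has a minimum $\Psi(\varepsilon)$. At a minimizer, differentiation along $Q^{1/2}(I+s\Delta)Q^{1/2}$, for Hermitian $\Delta$, gives

(4.1) $\quad I=\varepsilon Q+p\sum_eT_e,\qquad\text{where } T_e=N_e(I+N_e)^{-1}.$

Here $0\preceq T_e\preceq I$, and $T_e$ has range $Q^{1/2}W_e$. Thus $T=\sum_{e\in L}T_e$ has rank $g(L)$.

Put $\tau=p\sum_e\mathrm{tr}\,T_e$. By (3.4) and (4.1),
$$\mathbb E\,\mathrm{tr}\,T\ge\tau/2,\qquad \mathbb E\,\mathrm{tr}\,T^2\le2p\sum_e\mathrm{tr}\,T_e^2+2\,\mathrm{tr}\Big[\Big(p\sum_eT_e\Big)^2\Big]\le4\tau.$$
Every real $\lambda$ satisfies $\lambda/4-\lambda^2/64\le1$. Summing over the nonzero eigenvalues of $T$ gives $\mathbb E\,g(L)\ge\tau/16$. With $\tau_0=16\,\mathbb E\,g(L)$, we obtain $\varepsilon\,\mathrm{tr}\,Q=N-\tau\ge N-\tau_0$.

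For $0<\theta<1$, evaluating $\psi_{\theta\varepsilon}$ at the same $Q$ shows that $\Psi(\theta\varepsilon)\le\Psi(\varepsilon)-(1-\theta)(N-\tau_0)$. Hence

(4.2) $\quad\Psi(\theta^j)\le\Psi(1)-j(1-\theta)(N-\tau_0).$

On the other hand, $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices. So for every $Q$ and $Y$,
$$\ln\det\Big(\varepsilon I+\sum_{e\in Y}P_e\Big)\le-\ln\det Q+\varepsilon\,\mathrm{tr}\,Q+\sum_{e\in Y}\ln\det(I+N_e).$$
Taking expectations gives $\Psi(\varepsilon)\ge(N-\mathbb E\,g(Y))\ln\varepsilon-O(1)$ as $\varepsilon\to0$. Compare this with (4.2) as $j\to\infty$:
$$(N-\mathbb E\,g(Y))\ln(1/\theta)\ge(1-\theta)(N-\tau_0).$$
Letting $\theta\to1$ yields $\mathbb E\,g(Y)\le\tau_0$. $\square$

Take $L=X$, let $Y$ be a uniform column, and apply (3.5).

**COROLLARY 4.2** *If $g\in\mathcal L_0$ approximates $f$ within $\alpha$, then $\alpha=\Omega(n^{1/3}/\log n)$.*

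Theorem 4.1 is false in positive characteristic; related examples appear in [6]. Represent each point of $GF(q)^2$ by its monomials of degree at most $d=\lfloor\sqrt q\rfloor-1$. A uniform line satisfies (3.4) with $p=1/q$ and has rank $d+1$. For distinct $a_0,\dots,a_d$, every translate of $\{(a_i,a_j):i+j\le d\}$ is independent and has $\binom{d+2}2\le q$ points. With $Y$ a uniform translate, the ratio of expected ranks is $(d+2)/2$. A different argument is therefore needed for general fields.

## 5. AN INEQUALITY FOR ALL FIELDS

We shall tensor a family of subspaces with a permuted copy of itself. The blocks force the product to have large rank, while the pairs $L,\pi L$ force it to have small rank. The second of these facts uses only submodularity of the product.

**LEMMA 5.1** *Let $h$ be a polymatroid function on $E$, let $L$ be a design, and let $H>0$. Suppose that $h(e)\le H$ for all $e$ and that $\Pr[h(L)>H]\le1/64$. Then for each integer $t$ with $1\le t\le r^2$ there is a set $T$ such that*
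$$h(T)\le tH,\qquad\sum_eh(e\mid T)\le\frac{32H}{p^2t}.$$

PROOF. Call $L$ *good* if $h(L)\le H$. Let $L',L_1,\dots,L_t$ be independent copies of $L$. Let $T_j$ be the union of the good sets among $L_1,\dots,L_j$, so that $h(T_j)\le tH$.

Suppose the lemma is false. Condition on $T_{j-1}$, and put $u_e=h(e\mid T_{j-1})$ and $U=\sum_eu_e$. Then $U>32H/(p^2t)\ge H/p$. By (3.4),
$$\mathbb E\,u(L)\ge pU/2,\qquad\mathbb E\,u(L)^2\le2pHU+2p^2U^2\le4p^2U^2.$$
By Cauchy-Schwarz, the sets that are not good contribute at most $pU/4$ to $\mathbb E\,u(L)$. So the numbers $q_e=\Pr[e\in L,\ L\text{ good}]$ satisfy $\sum q_eu_e\ge pU/4$. A second use of Cauchy-Schwarz gives $\sum q_e^2u_e\ge p^2U/16$.

Consider the event that $L'$ and $L_j$ are both good and meet exactly in $e$. Its probability is at least
$$q_e^2-n(2p^2)^2=q_e^2-4p^2/r\ge q_e^2-p^2/32.$$
These events are disjoint for different $e$. On the event for $e$, submodularity gives $h(L'\cap T_j)-h(L'\cap T_{j-1})\ge u_e$.

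Let $\xi_j$ equal $h(L'\cap T_j)$ if $L'$ is good, and $0$ otherwise. The sequence $\xi_j$ is nondecreasing, and we have shown that its conditional expected increment is at least $p^2U/32>H/t$. Thus $\mathbb E\,\xi_t>H$, although always $\xi_t\le H$. $\square$

**THEOREM 5.2** (Rank inequality)

*There is an absolute constant $C$ such that $\mathrm{col}(g)\le Cr^{4/5}\,\mathrm{low}(g)$ for every $g\in\mathcal L$.*

PROOF. The inequality is linear in $g$, so it suffices to treat one family of subspaces $W_e\subseteq W$. If $\mathrm{low}(g)=0$, then $g=0$. Otherwise take $g=\lambda\cdot\mathrm{rk}$, with $\lambda$ chosen so that $\mathrm{low}(g)=1/3$.

*Removing large elements.* If $|Z|\le r^2/8$ and $e\in Z$, then (3.4) gives $\Pr[X\cap Z=\{e\}]\ge p/4$. Hence $\sum_{e\in Z}g(e)\le4r^2$. It follows that fewer than $r^2/8$ elements have $g(e)>32$, and that their values sum to at most $4r^2$.

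Replace their subspaces by zero. This lowers $\mathrm{col}(g)$ by at most 4 and does not raise $\mathrm{low}(g)$. Write $A=\mathrm{col}(g)$ for the new function. We may assume $A\ge64$, and we have $A\le32r$.

Fix $i$ such that the conditional expectation of $g(X)$ given $i$ is at most $1/3$. For $\gamma\in\Gamma$, write $\pi=\gamma\varphi_i$, and let $B_\gamma$ be the average of $g(L)+g(\pi L)$ over $\mathcal D_{i,\gamma}$. The average of $g$ over the $i$-blocks is at most 1, and so is the average of $B_\gamma$. Define the polymatroid function
$$h_\gamma(S)=\lambda^2\dim\sum_{e\in S}W_e\otimes W_{\pi e}.$$

*A lower bound.* Order each column. Let $y_e$ be the value of $g$ on $e$ given the earlier elements of its column. Then $y_e\le32$ and $y(E)=r^2A$. For every set $R$ and every $i$-block $Z$,

(5.1) $\quad h_\gamma(Z\mid R)\ge\sum_{e\in Z}g(e\mid R)\,y_{\pi e}.$

To see this, add the elements of $Z$ in the order of the column $\pi Z$. Let $P$ be the set of elements preceding $\pi e$ in that column. Before $e$ is added, the span lies in $W(R)\otimes W+W\otimes W(P)$. The quotient by this space is $(W/W(R))\otimes(W/W(P))$. The image of $W_e\otimes W_{\pi e}$ there has dimension $\lambda^{-2}g(e\mid R)\,y_{\pi e}$, which proves (5.1).

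Put $k=\lfloor A/2\rfloor$. Choose $k$ independent uniform $i$-blocks, and let $R_j$ be the union of the first $j$. Define
$$w_e=\frac1k\sum_{j=1}^k\mathbb E\,g(e\mid R_{j-1}),\qquad\Lambda_\gamma=\sum_ew_e\,y_{\pi e}.$$
The numbers $w_e\le32$ do not depend on $\gamma$. By (5.1), $\mathbb E\,h_\gamma(R_k)\ge kp\Lambda_\gamma$.

For any $R$, summing over the columns gives
$$\sum_eg(e\mid R)\ge\sum_Yg(Y\mid R)\ge r^2(A-g(R)).$$
Since $\mathbb E\,g(R_{j-1})\le k$, we get $w(E)\ge r^2A/2$. For uniform $\gamma$, the mean of $\Lambda_\gamma$ is therefore
$$\mu=w(E)y(E)/n\ge rA^2/2.$$

If $e$ and $e'$ lie in different $i$-blocks, then $(\pi e,\pi e')$ is uniform over $n(n-r)$ pairs. Such terms contribute at most $2\mu^2$ to $\mathbb E\Lambda_\gamma^2$. Terms from the same block contribute at most $32^2r\mu\le\mu^2$. The Paley-Zygmund inequality gives $\Pr[\Lambda_\gamma\ge\mu/2]\ge1/12$, whereas $\Pr[B_\gamma>16]\le1/16$.

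We can thus fix $\gamma$ so that $B_\gamma\le16$ and, writing $h=h_\gamma$,

(5.2) $\quad\mathbb E\,h(R_k)\ge kA^2/(4r).$

*An upper bound.* For every $S$ we have $h(S)\le g(S)g(\pi S)$. All but at most a fraction $1/64$ of $\mathcal D_{i,\gamma}$ satisfies $g(L)+g(\pi L)\le1024$. Hence Lemma 5.1 applies with $H=2^{18}$.

Take $t=\lceil r\sqrt k\rceil$, which is at most $r^2$. Each element lies in $R_k$ with probability at most $kp$. So the set $T$ of the lemma gives

(5.3) $\quad\mathbb E\,h(R_k)\le h(T)+kp\sum_eh(e\mid T)\le H\,(t+32kr^2/t)\le34Hr\sqrt k.$

Since $k\ge A/4$, (5.2) and (5.3) imply $A^{5/2}\le272Hr^2$. Thus $A=O(r^{4/5})$. $\square$

Together with (3.5), this proves the main result.

**THEOREM 5.3** (Separation theorem)

*If $g\in\mathcal L$ approximates the matroid rank function $f$ within $\alpha$, then $\alpha=\Omega(n^{1/15}/\log n)$.*

## 6. AN APPLICATION TO THE SOURCE-SINK MODEL

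Consider a network with one sink and with a source for each $e\in E$. No arc enters a source or leaves the sink. Each node $v$ has a polymatroid function $c_v^+$ on its entering arcs and one, $c_v^-$, on its leaving arcs. Flows are nonnegative, obey these capacities, and are conserved at the intermediate nodes. The *flow function* $g(S)$ is the maximum value of a flow which uses only the sources in $S$.

Lemma 2.1 does not apply when the nodes have different characteristics. We show instead that an inequality for single nodes passes to the entire network.

Subdivide every arc. Assign its first half to the *out-bundle* of its tail and its second half to the *in-bundle* of its head. Each bundle $\beta$ then has a capacity function $c_\beta$ and a *center*, the node to which it belongs. The max-flow min-cut theorem of [15] takes the form

(6.1) $\quad g(S)=\min_U\sum_\beta c_\beta(\beta\cap\delta U).$

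Here $U$ ranges over node sets containing $S$ but not the sink, and $\delta U$ is the set of arcs leaving $U$.

Call a polymatroid function $c$ on a set $\beta$ *$\rho$-bounded* if, for all nonnegative vectors $z^e$ on $\beta$, the function

(6.2) $\quad g'(S)=\min_{Z\subseteq\beta}\Big\{c(Z)+\sum_{e\in S}z^e(\beta-Z)\Big\}$

satisfies $\mathrm{col}(g')\le\rho\cdot\mathrm{low}(g')$.

**THEOREM 6.1** (Transfer theorem)

*Let $1\le\rho\le r/32$. If every $c_v^+$ is $\rho$-bounded, then the flow function satisfies $\mathrm{col}(g)\le O(\rho\log n)\,\mathrm{low}(g)$.*

PROOF. Put $\varepsilon=1/(8\rho)$, so that $4/r\le\varepsilon\le1/8$, and put $B=\mathrm{low}(g)$. For each low set $X$, fix a minimizer $U_X$ in (6.1). For nodes $u$ and arcs $a$, define
$$\sigma(u)=\Pr[u\in U_X],\qquad s_e(u)=\Pr[u\in U_X\mid e\in X],\qquad d(a)=\Pr[a\in\delta U_X],$$
and let $S_\theta(u)=\{e:s_e(u)\ge\theta\}$. We claim:

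(6.3) *If $\sigma(u)\le\varepsilon/4$ and $\theta\ge\varepsilon$, then $|S_\theta(u)|\le2r^2/\theta$.*

Let $m$ be the mean of $|X\cap S_\theta(u)|$. By (3.1) and (3.2), its variance is at most $m+4m^2/r\le m+\theta m^2$. Its covariance with the indicator of $u\in U_X$ is at least $3\theta m/4$, and that indicator has variance at most $\theta/4$. Cauchy-Schwarz gives $m\le1/\theta$. Since $m\ge p|S_\theta(u)|/2$, the claim follows.

For each column, take a maximum flow from it and decompose it into weighted paths, discarding cycles. The *mass* of a collection of these paths is $p$ times its total weight. All the paths together have mass $\mathrm{col}(g)$. We divide them into four types.

*Type 1: $d(P)=\sum_{a\in P}d(a)>\varepsilon/4$.* The flow from any one column sends at most $g(X)$ through $\delta U_X$. Taking expectations shows that these paths have mass at most $4B/\varepsilon$.

Every node $u$ on any other path has $\sigma(u)\le d(P)\le\varepsilon/4$, since the path ends outside $U_X$. So (6.3) applies to it. If such a path starts at $e$, let $a(P)$ be its first arc whose head $v$ has $s_e(v)<1-\varepsilon$. Let $w$ be the center of the bundle containing $a(P)$.

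*Type 2: $s_e(v)\ge1/2$.* Divide the nodes of $P$ greedily into consecutive segments, within each of which the arcs have total $d$-value at most $p/8$. There are at most $1+8d(P)/p\le r^2$ segments. If $u'$ is the last node of the segment containing $u$, then $\Pr[u\in U_X,\,u'\notin U_X]\le p/8$. Hence $S_{1/2}(u)\subseteq S_{1/4}(u')$.

By (6.3) and (3.3), it follows that
$$\Pr\big[\,|X\cap S_{1/2}(u)|>K\text{ for some }u\text{ on }P\ \big|\ e\in X\big]\le\frac{r^2\cdot2n^{-3}}{p/2}\le\frac\varepsilon2.$$
Given $e\in X$, we have $v\notin U_X$ with probability greater than $\varepsilon$. So with unconditional probability at least $p\varepsilon/4$, the path has an arc in $\delta U_X$ whose center $u$ satisfies
$$e\in X\cap S_{1/2}(u),\qquad|X\cap S_{1/2}(u)|\le K.$$
When this happens, charge the weight of $P$ to the bundle of one such arc.

For fixed $X$, a bundle $\beta$ is charged from at most $K$ sources. The paths from one source form a feasible flow, so each source charges at most $c_\beta(\beta\cap\delta U_X)$. The total charge is at most $Kg(X)$. The mass of type 2 is therefore at most $4KB/\varepsilon$.

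*Type 3: $s_e(v)<1/2$ and $s_e(w)\ge\varepsilon$.* Given $e\in X$, the arc $a(P)$ lies in $\delta U_X$ with probability at least $3/8$. By (3.4) and (6.3), the conditional mean of $|X\cap S_\varepsilon(w)|$ is at most $9/\varepsilon$. Thus, with conditional probability at least $1/4$, the arc is cut and $|X\cap S_\varepsilon(w)|\le72/\varepsilon$. Charging as before bounds the mass by $576B/\varepsilon$.

*Type 4: the remaining paths.* Here $s_e(w)<\varepsilon$, while the tail of $a(P)$ has $s_e\ge1-\varepsilon$. So $w=v$, and $a(P)$ lies in an in-bundle. Moreover,
$$\Pr[a(P)\notin\delta U_X\mid e\in X]\le2\varepsilon.$$
Let $z^e(a)$ be the weight of the type 4 paths from $e$ with $a(P)=a$. For each in-bundle $\beta$, define $g_\beta$ by (6.2), and let $m_4$ be the mass of type 4.

For a column $Y$, the vector $\sum_{e\in Y}z^e$ obeys $c_\beta$. Hence $g_\beta(Y)=\sum_{e\in Y}z^e(\beta)$, and $\sum_\beta\mathrm{col}(g_\beta)=m_4$. Taking $Z=\beta\cap\delta U_X$ in (6.2) gives $\sum_\beta\mathrm{low}(g_\beta)\le B+4\varepsilon m_4$. By hypothesis $m_4\le\rho B+m_4/2$, so $m_4\le2\rho B$.

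The four masses add up to $O(\rho KB)$. $\square$

**THEOREM 6.2** (Network separation theorem)

*Suppose the flow function of a source-sink network approximates $f$ within $\alpha$. The size of the network and the polymatroid functions $c_v^-$ are unrestricted.*

(i) *If each node $v$ either has in-degree at most $n^{4/15}$ or has $c_v^+\in\mathcal L_\chi$ for some $\chi$ depending on $v$, then $\alpha=\Omega(n^{1/15}/\log^2n)$.*

(ii) *If $k\ge1$ and each node $v$ either has in-degree at most $k$ or has $c_v^+\in\mathcal L_0$, then $\alpha=\Omega(n^{1/3}/(k\log^2n))$.*

PROOF. If $c\in\mathcal L_\chi$, then Lemma 2.1 and the remark following it put (6.2) in $\mathcal L_\chi$. Hence $c$ is $Cr^{4/5}$-bounded by Theorem 5.2. If $\chi=0$, it is $16$-bounded by Theorem 4.1.

Suppose instead that $c$ is any polymatroid function on at most $k$ arcs. The function $Z\mapsto\max_{a\in Z}c(a)$ approximates $c$ within $k$, and nested subspaces show that it belongs to $\mathcal L_0$. This approximation is preserved by (6.2), so $c$ is $16k$-bounded.

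Now apply Theorem 6.1 and (3.5). In (ii) the assertion is trivial if $16k>r/32$. $\square$

## 7. LOWER BOUNDS AND INTERSECTING FAMILIES

We finally turn to the net flow model of [14, Section 8]. Each node $i$ conserves flow and has a submodular function $c_i$ on its set $A_i$ of incident arcs, with $c_i(\emptyset)=c_i(A_i)=0$. The net flow into $i$ through a set $Z$ may not exceed $c_i(Z)$. Some arcs are *external*, having only one end in the network, and $E$ is a set of external arcs.

If the network is feasible, the greatest net inflow through $S\subseteq E$ is

(7.1) $\quad g(S)=\min_Z\sum_ic_i(Z\cap A_i),$

where $Z$ ranges over the sets of arcs whose external members are exactly $S$. This is the standard formula for the section of a sum of base polyhedra on which the internal coordinates vanish [9]. By Lemma 2.1, if every $c_i$ is in $\mathcal S_\chi$, then so is $g$.

The usual nodes qualify. A source-sink node with $c^+,c^-\in\mathcal L_\chi$, both extended by zero to the other incident arcs, has
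$$c_i(Z)=\min\{c^+(Z),\,c^-(A_i-Z)\}.$$
To obtain this function, adjoin an element $z$ spanning all of $c^+$, and subtract $c^+(A_i)$ from the values of sets containing $z$. Do the same for $c^-$ and complement. Then add the two functions and eliminate $z$. An ordinary node with upper and lower bounds on individual arcs has the same form, with nonnegative modular $c^\pm$, after translation by a feasible flow.

An arbitrary intersecting family can of course describe any polymatroid. Our concern is with the families obtained by keeping the constraints of a function already constructed, shifted by a constant, on the nonempty sets only. For these, the reduction (2.1) of [14] is truncation. For example, it turns "number of vertices met, minus one" into the graphic matroid. The corresponding reduction for crossing families combines truncation with complementation.

**THEOREM 7.1** *Fix a characteristic $\chi$. Let $g$ be obtained from functions in $\mathcal S_\chi$ by any number of network compositions (7.1), truncations, complementations and additions of affine functions. If $g$ approximates $f$ within $\alpha$, then $\alpha=\Omega(n^{1/15}/\log n)$. If $\chi=0$, as it may be when all the initial nodes are ordinary, then $\alpha=\Omega(n^{1/3}/\log n)$.*

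PROOF. By Lemma 2.1, $g\in\mathcal S_\chi$. For a sufficiently large constant $D$,
$$g'(S)=\min_{T\supseteq S}g(T)=\min_T\{g(T)+D|S-T|\}.$$
The second expression shows that $g'\in\mathcal S_\chi$. Since $f$ is monotone, $g'$ also approximates $f$ within $\alpha$. In particular $g'(\emptyset)=0$, so $g'$ is a polymatroid function and belongs to $\mathcal L_\chi$. Apply Theorem 5.3 and Corollary 4.2. $\square$

Networks which mix characteristics and also use lower bounds, or truncate the resulting flow functions, are not covered by these theorems.

## REFERENCES

[1] APPLEBAUM, B. & B. ARKIS, "*On the power of amortization in secret sharing: d-uniform secret sharing and CDS with constant information rate*", Proc. TCC, 2018.

[2] BALCAN, M.-F. & N.J.A. HARVEY, "*Submodular functions: learnability, structure, and optimization*", arXiv:1008.2159.

[3] BÉRCZI, K., B. GEHÉR, A. IMOLAY, L. LOVÁSZ, C. PADRÓ & T. SCHWARCZ, "*Interaction between skew-representability, tensor products, extension properties, and rank inequalities*", preprint, 2025.

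[4] BLASIAK, A., R. KLEINBERG & E. LUBETZKY, "*Lexicographic products and the power of non-linear network coding*", Proc. FOCS, 2011.

[5] DEVANUR, N.R., S. DUGHMI, R. SCHWARTZ, A. SHARMA & M. SINGH, "*On the approximation of submodular functions*", arXiv:1304.4948.

[6] DUGHMI, S., Y.H. KALAYCI & N. PATEL, "*Limitations of stochastic selection problems with pairwise independent priors*", Proc. STOC, 2024.

[7] DVIR, Z., A. GARG, R. OLIVEIRA & J. SOLYMOSI, "*Rank bounds for design matrices with block entries and geometric applications*", Discrete Analysis, 2018.

[8] FORSTER, J., "*A linear lower bound on the unbounded error probabilistic communication complexity*", J. Comput. System Sci. 65 (2002) 612-625.

[9] FUJISHIGE, S., *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[10] GOEMANS, M.X., N.J.A. HARVEY, S. IWATA & V. MIRROKNI, "*Approximating submodular functions everywhere*", Proc. SODA, 2009, pp. 535-544.

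[11] HAEMERS, W., "*On some problems of Lovász concerning the Shannon capacity of a graph*", IEEE Trans. Inform. Theory 25 (1979) 231-232.

[12] INGLETON, A.W., "*Representation of matroids*", in Combinatorial Mathematics and its Applications, Academic Press, 1971, pp. 149-167.

[13] KATZ, J. & L. TREVISAN, "*On the efficiency of local decoding procedures for error-correcting codes*", Proc. STOC, 2000.

[14] LAWLER, E.L., "*Generalizations of the polymatroidal network flow model*", preprint.

[15] LAWLER, E.L. & C.U. MARTEL, "*Computing maximal 'polymatroidal' network flows*", Math. Oper. Res. 7 (1982) 334-347.

[16] LOVÁSZ, L., "*Flats in matroids and geometric graphs*", in Combinatorial Surveys, P.J. Cameron, ed., Academic Press, 1977, pp. 45-86.

[17] ŽIVNÝ, S., D.A. COHEN & P.G. JEAVONS, "*The expressive power of binary submodular functions*", arXiv:0811.1885.
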